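\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ba}{\mathcal B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\title{Gentle switched diffusions: a sharp ergodicity criterion and polynomial mixing at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Journel and Monmarch\'e proposed diffusions that alternate between gradient descent and saddle search, and proved their convergence to equilibrium at an unspecified exponential rate. We sharpen this for the gentle processes, in which the ascent direction is an auxiliary variable. When this direction is noiseless, ergodicity holds if and only if the potential does not split along two orthogonal subspaces. When it is noisy, the mixing time is at most polynomial in the inverse temperature for every $\mathcal C^3$ Morse potential, and we identify the exact exponent. With a noiseless direction, and for the idealised process, the mixing time is exponentially large on an open set of potentials.
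\end{abstract}

\section{Introduction}

\subsection{Overview}

At temperature $\eps$, the overdamped Langevin diffusion needs a time $e^{c/\eps}$ to leave a well of a potential $U$. To shorten this wait, Journel and Monmarch\'e \cite{JM} let the process climb, during random periods, along a direction of low curvature. In their idealised switched process (ISP), this direction is an eigenvector of $\na^2U$. In their gentle switched process (GSP), and in the noisy gentlest ascent dynamics (noisy GAD), it is an auxiliary unit vector $V$, which may carry its own noise of intensity $\eps'\geqslant0$.

Their convergence results \cite[Propositions 3--5, Corollary 6]{JM} leave two questions open. First, for $\eps'=0$, Proposition 4 there assumes that $U$ is $\mathcal C^3$, that a bracket condition holds at some point, and that every direction is an eigenvector, for a simple lowest eigenvalue, of some convex combination of Hessians. Which potentials actually give an ergodic process? Second, the dependence of the rate on $\eps$ is not studied. Do these processes avoid the exponential slowdown, as they were designed to?

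Theorem~\ref{thm:erg} answers the first question for all $\mathcal C^2$ potentials. The only obstruction is that $U$ is a sum of two functions of orthogonal variables.

Theorem~\ref{thm:mix}, our main result, answers the second for $\eps'>0$ and any $\mathcal C^3$ Morse potential. Each critical point has a finite exponent, which depends on $U$ only through the Hessian at that point. If $p_2$ is the second largest exponent, the mixing time is of exact order $\eps^{-p_2/2}$ when $p_2>0$, and is smaller than every negative power of $\eps$ when $p_2=0$. Barrier heights do not enter the exponent. Proposition~\ref{prop:slow} shows that no polynomial bound holds in general for $\eps'=0$ or for the ISP.

Sections~\ref{s:def} and~\ref{s:rel} give the definitions and discuss earlier work. The theorems are stated and proved in Section~\ref{s:th}. Section~\ref{s:ex} contains examples.

\subsection{The stochastic processes}\label{s:def}

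Let $d\geqslant2$, $\T^d=\R^d/(2\pi\mathbb Z)^d$, $U\in\mathcal C^2(\T^d)$, $\eps,\eta,\nu>0$ and $\eps'\geqslant0$. For the GSP, the mode $I_t\in\mathcal I=\{0,1\}$ flips at rate $\nu$. For the noisy GAD, $I_t=1$ and $\mathcal I=\{1\}$. We treat both cases together. Unit vectors $v$ and $-v$ are identified, and $[w]$ is the direction of $w\ne0$ in the projective space $\mathbf P^{d-1}$. For $\xi=(v,i)\in\Xi=\mathbf P^{d-1}\times\mathcal I$, put
\[
\Pi_v=\Id-vv^T,\qquad R_\xi=\Id-2i\,vv^T .
\]
The process $Z=(X,\xi)=(X,V,I)$ solves
\begin{equation}\label{eq:sde}
\begin{cases}
\dd X_t=-R_{\xi_t}\na U(X_t)\,\dd t+\sqrt{2\eps}\,\dd B_t,\\
\dd V_t=-\eta^{-1}\Pi_{V_t}\na^2U(X_t)V_t\,\dd t+\sqrt{2\eps'}\,\Pi_{V_t}\circ\dd B_t',
\end{cases}
\end{equation}
where $B,B'$ are $d$-dimensional Brownian motions and $B,B',I$ are independent. The ISP is obtained from the GSP by replacing $V_t$ with a unit eigenvector of $\na^2U(X_t)$ for its lowest eigenvalue, chosen measurably.

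If $U$ is $\mathcal C^3$, the coefficients are Lipschitz. If $U$ is $\mathcal C^2$ and $\eps'=0$, then $V_t=[N_tV_0]$, where
\begin{equation}\label{eq:N}
\dot N_t=-\eta^{-1}\na^2U(X_t)N_t,\qquad N_0=\Id .
\end{equation}
The drift of $X$ is then a bounded functional of the past of $(X,I)$, so Girsanov's theorem gives existence and uniqueness in law. The solution is Markov. It is also Feller, because the Girsanov density depends continuously in $L^1$ on the initial state.

Let $P_t$ be the semigroup, and normalise total variation to lie in $[0,1]$. Set
\[
\Delta(t)=\sup_{z,z'}\|P_t(z,\cdot)-P_t(z',\cdot)\|_{TV},\qquad \tm=\inf\{t:\Delta(t)\leqslant1/2\}.
\]
The function $\Delta$ is submultiplicative. So if $\tm<\infty$, there is a unique stationary law $\mu_\eps$, and
\[
\sup_z\|P_t(z,\cdot)-\mu_\eps\|_{TV}\leqslant 2^{1-t/\tm}.
\]

Finally, let $\eps'>0$ and let $x_*$ be a critical point with invertible Hessian $H$. The \emph{linearised process} at $x_*$ is \eqref{eq:sde} on $\R^d\times\Xi$, with potential $y^THy/2$ and $\eps=0$. We denote its semigroup by $Q_t$. Its component $\xi$ is autonomous, and its position is $M_ty$, where $\dot M_t=-R_{\xi_t}HM_t$ and $M_0=\Id$. Define
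\begin{equation}\label{eq:p}
\Lambda(q)=\lim_{t\to\infty}\frac1t\log\sup_{\xi}\E_\xi\|M_t\|^q,\qquad p(x_*)=\sup\{q\geqslant0:\Lambda(q)\leqslant0\}.
\end{equation}
The limit exists by submultiplicativity, and $\Lambda(0)=0$.

\subsection{Related works}\label{s:rel}

The deterministic GAD is due to E and Zhou \cite{EZ}, and its failure to converge globally is analysed in \cite{LO}. Other stochastic saddle searches are studied in \cite{LP,SZD}. We know of no ergodicity result for \eqref{eq:sde} beyond those of \cite{JM}. That paper observes that potentials $\sum_iU_i(x_i)$ are not ergodic when $\eps'=0$. We borrow from it the idea of averaging Hessians by moving $X$ quickly.

The closest result to Theorem~\ref{thm:mix} is that of Freidlin and Koralov \cite{FK}, continued in \cite{KL}. They perturb a diffusion that has invariant manifolds and obtain weak limits on polynomial time scales. In \cite{FK}, the unperturbed diffusion is elliptic away from these manifolds, its angular part near them is elliptic, and neutral manifolds are excluded. These assumptions do not cover \eqref{eq:sde}, where no noise acts on $X$ at $\eps=0$.

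The function $\Lambda$ is a moment Lyapunov exponent \cite{Ar}. The use of its root, and of homogeneous functions of nearby degrees as Lyapunov functions, comes from \cite{BS}; see also \cite{FK}, and \cite{BeS} for switched flows with a common zero. Deducing minorisation from a controllability property that is stable under uniform perturbations follows \cite{AS,Sh}. The Lie group argument below is classical \cite{JS}. We also use an estimate of Davie \cite{Da}, Nummelin's splitting \cite{Nu}, and the Bernoulli decomposition behind Mineka's coupling \cite{Li}.

\section{Theoretical analysis}\label{s:th}

Both theorems rest on Doeblin conditions, so we first set up a way to obtain them. We write $|A|$ for the product of Lebesgue measure and the uniform law on $\Xi$, $\Ba(x,r)$ for open balls, and $B_T^*=\sup_{t\leqslant T}|B_t|$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\leqslant f\leqslant Cg$.

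Suppose that the drift of an SDE is changed by its noise coefficient applied to an adapted process bounded by $\kappa$. By Girsanov's theorem and the Cauchy--Schwarz inequality, the old and new laws $\PP$ and $\mathbb Q$ on $[0,T]$ satisfy
\begin{equation}\label{eq:G}
\mathbb Q(\mathcal A)\leqslant e^{\kappa^2T/2}\,\PP(\mathcal A)^{1/2}\quad\text{for every event }\mathcal A.
\end{equation}

We say that a kernel $P$ \emph{covers} a set $D$, with $0<|D|<\infty$, with constant $c$ if
\[
P(z,A)\geqslant c\,(|A|/|D|)^4\qquad\text{for all }z\in D\text{ and all Borel }A\subset D.
\]
For compact $D$, it suffices to prove, for each pair $z,z'\in D$, that $P(\tilde z,A)\geqslant c|A|^4$ for $\tilde z$ near $z$ and $A$ inside a neighbourhood of $z'$. Indeed, by compactness this neighbourhood can be taken independent of $z$. Finitely many such neighbourhoods then contain $D$, and one of them carries a fixed fraction of any given $A$.

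\begin{lem}\label{lem:doe}
If $P$ covers $D$ with constant $c$, there is a probability $\pi$ on $D$ such that $P^2(z,\cdot)\geqslant 2^{-20}c^2\pi$ for all $z\in D$.
\end{lem}

\begin{proof}
Let $m$ be the uniform law on $D$ and $\kappa=c/512$. Let $f(z,\cdot)$ be a jointly measurable density, with respect to $m$, of the absolutely continuous part of $P(z,\cdot)$. Let $A_z$ be the set $\{f(z,\cdot)<\kappa\}$, minus a null set carrying the singular part. Then $c\,m(A_z)^4\leqslant\kappa\, m(A_z)$, so $m(A_z)\leqslant1/8$. By Fubini's theorem and Markov's inequality, the set $D'$ of those $w$ for which $m(f(\cdot,w)<\kappa)\leqslant1/4$ has $m(D')\geqslant1/2$. For $z\in D$ and $w\in D'$ we get $\int f(z,u)f(u,w)\,m(\dd u)\geqslant\kappa^2/2$. Take $\pi=m(\cdot\,|D')$.
\end{proof}

\begin{lem}\label{lem:cov}
Let $n=2d-1$, and let $\psi$ be a diffeomorphism from $\Ba(0,4r)\subset\R^n$ onto an open set of pairs $(x,v)$. Let $Z^a$, $|a|\leqslant2r$, be a measurable family of random states. Suppose that on an event $\Omega_0$ we have $Z^a=(\psi(\Phi(a)),i')$, where $\Phi$ is Lipschitz and $|\Phi(a)-a|\leqslant r$ for all $a$. Suppose also that $\E[\mathbf 1_{\Omega_0}\|D\Phi(a)\|^{2n}]\leqslant\kappa^2$ for almost every $a$. Then, for Borel $A\subset\psi(\Ba(0,r))\times\{i'\}$,
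\begin{equation}\label{eq:cov}
\PP(\Omega_0)\,|A|\leqslant C_\psi\,\kappa\int_{|a|\leqslant2r}\PP(Z^a\in A)^{1/2}\,\dd a .
\end{equation}
\end{lem}

\begin{proof}
On $\Omega_0$, for $|b|\leqslant r$, the map $a\mapsto a-\Phi(a)+b$ sends $\{|a|\leqslant 2r\}$ into itself. By Brouwer's theorem, $b$ is a value of $\Phi$. The area formula gives $|A|\leqslant C_\psi\int\mathbf 1_A(Z^a)\,|\det D\Phi(a)|\,\dd a$ on $\Omega_0$. Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

Our families $Z^a$ will come from piecewise constant controls whose jump times $0\leqslant t_1(a)\leqslant\dots\leqslant t_k(a)\leqslant T$ are affine in $a$. To smooth the jumps, fix a smooth $\chi:\R\to[0,1]$, equal to $0$ on $\R_-$ and to $1$ on $[1,\infty)$. For small $\delta>0$, put
\begin{equation}\label{eq:chi}
\chi_j(t,a)=\chi\Big(\frac{t-(1-\delta)t_j(a)}{\delta T}\Big).
\end{equation}
Then $\chi_j(0,a)=0$, $\chi_j(T,a)=1$, and $\chi_j(t,a)=\mathbf 1_{t\geqslant t_j(a)}$ outside a time interval of length $\delta T$.

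\subsection{Noiseless direction}

Call $U$ \emph{separable} if there is a subspace $E\ne\{0\},\R^d$ such that $U(x+y)=U(x)+U(y)-U(0)$ for all $x\in E$ and $y\in E^\perp$. Let $\Sigma=\{k\in\mathbb Z^d\setminus\{0\}:\hat U(k)\ne0\}$ be the Fourier support of $U$. We make $\Sigma$ a graph by joining $k$ and $l$ when $k\cdot l\neq0$.

\begin{thm}\label{thm:erg}
Let $U\in\mathcal C^2(\T^d)$, $\eps,\eta,\nu>0$ and $\eps'=0$. For the noisy GAD, and for the GSP, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $U$ is not separable.
\item $\Sigma$ spans $\R^d$ and is connected.
\item The process has a unique stationary law.
\item The process converges exponentially fast in total variation, uniformly in its initial state, to a stationary law with an almost everywhere positive density.
\end{enumerate}
\end{thm}

\begin{rem}
The hypotheses of \cite[Proposition 4]{JM} imply (c), hence (a). The converse fails even for trigonometric polynomials; see Section~\ref{s:chain}.
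\end{rem}

\begin{proof}
\emph{Step 1: the easy implications.} The potential splits along $E$ if and only if its mixed derivatives vanish, that is, if and only if every $\na^2U(x)$ preserves $E$. The Fourier coefficients of $\na^2U$ are $-\hat U(k)kk^T$, so this means $\Sigma\subset E\cup E^\perp$. Such an $E$ exists exactly when (b) fails. Thus (a) and (b) are equivalent.

If $U$ splits along $E$, then $N_t$ preserves $E$ and $E^\perp$. The disjoint compact sets $\{v\in E\}$ and $\{v\in E^\perp\}$ are then invariant, and each carries a stationary law by the Feller property. So (c) implies (a). Clearly (d) implies (c). We now assume (b) and prove (d).

\emph{Step 2: the group generated by the Hessians.} Let $\mathcal H$ be the linear span, and $\mathcal K$ the convex hull, of the matrices $-\eta^{-1}\na^2U(x)$. Since $\int_{\T^d}\na^2U=0$, a linear form that is nonnegative on $\mathcal K$ vanishes on $\mathcal H$. Hence $\mathcal K_0=\mathcal K\cap(-\mathcal K)$ is a neighbourhood of $0$ in $\mathcal H$. The sets
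\[
\mathcal G_n=\{e^{A_n}\cdots e^{A_1}:A_1,\dots,A_n\in\mathcal K_0\}
\]
therefore increase to the group $\mathcal G$ generated by $\exp\mathcal H$.

Let $\mathfrak g$ be the span of the matrices $gAg^{-1}$, for $g\in\mathcal G$ and $A\in\mathcal K_0$. It is invariant under conjugation by $ge^{tA}g^{-1}$. Differentiating in $t$ shows that it is a Lie algebra. It contains $kk^T$ for every $k\in\Sigma$. We have
\begin{align*}
[kk^T,ll^T]&=(k\cdot l)(kl^T-lk^T),\\
[kk^T,kl^T-lk^T]&=|k|^2(kl^T+lk^T)-2(k\cdot l)kk^T,\\
[kl^T,lj^T]&=|l|^2kj^T-(j\cdot k)ll^T .
\end{align*}
The first two identities give $kl^T\in\mathfrak g$ for adjacent $k,l\in\Sigma$. The third extends this along paths to all $k,l\in\Sigma$. Since $\Sigma$ spans $\R^d$, $\mathfrak g$ contains every matrix.

Choose a basis $(g_lA_lg_l^{-1})_{l\leqslant d^2}$ of $\mathfrak g$ of the above form, and set $\gamma(s)=\prod_lg_le^{s_lA_l}g_l^{-1}$ for $|s|\leqslant1$. This map is a local diffeomorphism at $0$, with $\gamma(0)=\Id$ and values in some $\mathcal G_{n_0}$. So $\mathcal G$ is an open subgroup of the connected group $GL_d^+(\R)$, and equals it. As $\mathcal G_n$ lies in the interior of $\mathcal G_{n+n_0}$, compactness gives $SO(d)\subset\mathcal G_{n_1}$ for some $n_1$. Put $T=n_0+n_1$.

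\emph{Step 3: a family of controls.} Fix $z=(x,v,i)$, $z'=(x',v',i')$, and $g\in SO(d)$ with $gv=v'$. The map $s\mapsto[\gamma(s)v']$ is a submersion at $0$. Restrict $s$ to a subspace of dimension $d-1$ on which it is a local diffeomorphism. For $a=(y,s)$ with $y\in\R^d$, let $\psi(a)=(x'+y,[\gamma(s)v'])$, and fix a small $r$ as in Lemma~\ref{lem:cov}.

The matrix $\gamma(s)g$ is a product of $T$ exponentials. Each exponent is either a fixed element of $\mathcal K_0$, or has the form $s_lA_l=\frac{1+s_l}2A_l+\frac{1-s_l}2(-A_l)$. It is thus a convex combination of finitely many fixed matrices $-\eta^{-1}\na^2U(x_j)$, with weights affine in $s$. By the Lie--Trotter formula, $\gamma(s)g$ can be approximated, uniformly in $s$, by the solution $N_T$ of \eqref{eq:N} along a piecewise constant path with fixed successive values and jump times affine in $s$.

Add a jump from $x$ at time $0$ and a jump to $x'+y$ at time $T$. Let $w_j(a)\in\R^d$ be lifts of all the jumps, affine in $a$, and put $h_t(a)=\sum_j\chi_j(t,a)w_j(a)$. Let $\mathsf H$ be a smooth periodic approximation of $\na^2U$. For $\tilde z=(\tilde x,\tilde v,i)$, set
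\[
X^a_t=\tilde x+h_t(a)+\sqrt{2\eps}B_t,\qquad \dot N^a_t=-\eta^{-1}\mathsf H(X^a_t)N^a_t,\qquad Z^a=(X^a_T,[N^a_T\tilde v],I_T),
\]
with $N_0^a=\Id$. Let $\Omega_0=\{B_T^*\leqslant\delta',\,I_T=i'\}$. The solution of a linear ODE with bounded coefficient is Lipschitz in that coefficient for the $L^1$ norm, and $\na^2U$ is uniformly continuous. So we may choose the Trotter step, then $\delta$, then $\delta'$, so small that $|\Phi(a)-a|\leqslant r$ on $\Omega_0$ whenever $\operatorname{dist}(\tilde z,z)\leqslant\delta'$ and $\|\mathsf H-\na^2U\|_\infty\leqslant\delta'$. Here $\Phi$ is defined as in Lemma~\ref{lem:cov}.

\emph{Step 4: a derivative bound uniform in $\mathsf H$.} Davie \cite[Proposition 2.1]{Da} proved that, for Borel $f$ on $[0,1]\times\R^d$ with $|f|\leqslant1$, even $k$ and $u\in\R^d$,
\[
\E\Big(\int_0^1\big(f(t,B_t+u)-f(t,B_t)\big)\dd t\Big)^k\leqslant C^k(k/2)!\,|u|^k .
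\]
If $f$ is bounded and $\mathcal C^1$ in space, scaling and Fatou's lemma give $\E|\int_0^t\na f(\tau,B_\tau)\dd\tau|^k\leqslant C_{k,T}\|f\|_\infty^k$ for $t\leqslant T$. Let $\partial$ be a partial derivative in $a$, and let
\[
J_t=\int_0^t(\partial h_\tau(a)\cdot\na)\mathsf H(X_\tau^a)\,\dd\tau .
\]
Applying the estimate entry by entry, we see that each moment of $J_t$ is bounded uniformly in $t,a,\tilde z$ and $\mathsf H$. Moreover,
\[
\partial N_T^a=-\eta^{-1}\int_0^TN_T^a(N_t^a)^{-1}\dot J_t\,N_t^a\,\dd t .
\]
Both $N^a_t$ and its inverse are bounded and Lipschitz in $t$, with deterministic constants. Integration by parts gives $\|\partial N_T^a\|\leqslant C(\|J_T\|+\int_0^T\|J_t\|\dd t)$. Hence \eqref{eq:cov} holds with $\kappa$ independent of $\tilde z$ and $\mathsf H$.

\emph{Step 5: conclusion.} Let $\mathsf H\to\na^2U$ uniformly. Then $Z^a$ converges pathwise, so for compact $A$ the inequality \eqref{eq:cov} passes to the limit by the reverse Fatou lemma. The limiting process differs from \eqref{eq:sde} only by a bounded drift on $X$. By \eqref{eq:G}, $\PP(Z^a\in A)\leqslant CP_T(\tilde z,A)^{1/2}$. Therefore $P_T(\tilde z,A)\geqslant c|A|^4$, and inner regularity extends this to Borel $A$. So $P_T$ covers the whole state space, and Lemma~\ref{lem:doe} gives $\tm<\infty$.

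It remains to study the density. We have $\mu_\eps(A)\geqslant c|A|^4$, so Lebesgue measure is absolutely continuous with respect to $\mu_\eps$. For the converse, take $X_t=x+\sqrt{2\eps}B_t$ with $B$ fixed. The map $(x,v)\mapsto(X_t,V_t)$ is a translation in $x$ and, for each $x$, a diffeomorphism in $v$. By the theorems of Fubini and Girsanov, $P_t$ preserves absolute continuity. The absolutely continuous part $\mu'\neq0$ of $\mu_\eps$ thus satisfies $\mu'P_t\leqslant\mu'$, with equality since the masses agree. By uniqueness, $\mu_\eps=\mu'$.
\end{proof}

\subsection{Noisy direction at low temperature}

We now fix $\eps',\eta,\nu>0$ and let $\eps\to0$. Constants may depend on these fixed parameters and on $U$, but not on $\eps$.

\begin{thm}\label{thm:mix}
Let $U\in\mathcal C^3(\T^d)$ be a Morse function, and consider the GSP or the noisy GAD with $\eps'>0$. The exponents \eqref{eq:p} are finite. Number the critical points $x_j^*$ so that $p_j=p(x_j^*)$ is nonincreasing in $j$. As $\eps\to0$, the following hold.
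\begin{enumerate}[label=(\roman*)]
\item If $p_2>0$, then $\tm\asymp\eps^{-p_2/2}$. If $p_2=0$, then $\tm=O(\eps^{-q})$ for every $q>0$.
\item Uniformly in the initial state, the mean time for $X$ to hit a given nonempty open set is $O(\eps^{-p_1/2})$ if $p_1>0$, and $O(\eps^{-q})$ for every $q>0$ if $p_1=0$.
\item If $p_j>0$ and $r$ is small and fixed, then $\mu_\eps(\Ba(x_j^*,r)\times\Xi)\asymp\eps^{(p_1-p_j)/2}$. If $p_1>0$ and $K$ is a compact set with nonempty interior and no critical point, then $\mu_\eps(K\times\Xi)\asymp\eps^{p_1/2}$.
\end{enumerate}
\end{thm}

\begin{rem}
By (ii), the process visits fixed neighbourhoods of all minimisers and saddle points in polynomial time. By (iii), the points that it favours are determined by their Hessians rather than by their energies. We make no claim on how the exponents and constants grow with $d$ or as $\eps'\to0$.
\end{rem}

The proof treats separately the region away from the critical points, where $V$ can steer $X$ at a cost independent of $\eps$, and the neighbourhoods of these points, where the linearised process governs the motion. Write $\sigma=\sqrt\eps$, always assumed small, and $L=\|\na^2U\|_\infty$.

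\begin{lem}\label{lem:bulk}
Consider \eqref{eq:sde} with potential $U$ on $\T^d$, or with a nondegenerate quadratic potential on $\R^d$. Let $K$ be a compact set of positive volume without critical points. For every large enough $T$, the kernel $P_T$ covers $K\times\Xi$, with a constant independent of small $\eps\geqslant0$.
\end{lem}

\begin{proof}
Put $f_u(x)=-(\Id-2uu^T)\na U(x)$. Since $d\geqslant2$, as $u$ ranges over unit vectors, $f_u(x)$ ranges over the whole sphere of radius $|\na U(x)|$. The complement of the critical points is connected. So there is $T_0$ such that any two points of $K$ are joined by a polygonal path which avoids the critical points and takes time at most $T_0$ when run at speed $|\na U|$. Going back and forth gives any longer duration. By Gronwall's lemma, such a path is a uniform limit of solutions of $\dot x_t=f_{u_t}(x_t)$ with $u$ piecewise constant.

Fix $T\geqslant T_0+1$, and $z=(x,v,i)$, $z'=(x',v',i')$ in $K\times\Xi$. Let $\kappa=|\na U(x')|$ and choose $u_j^\pm$ with $f_{u_j^\pm}(x')=\pm\kappa e_j$. For $\tau\leqslant1/d$ and $|y|\leqslant\kappa\tau$, apply these $2d$ controls in turn, $u_j^\pm$ for a time $(\tau\pm y_j/\kappa)/2$. The total duration is $d\tau$, and $x'$ is sent to $x'+y+O(\tau^2)$. Put $r=\kappa\tau/2$ and, for $a=(y,w)\in\R^d\times v'^\perp$,
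\[
\psi(a)=(x'+y,[e^{A(w)}v']),\qquad A(w)=wv'^T-v'w^T .
\]
Take $\tau$ so small that $\psi$ is a diffeomorphism on $\Ba(0,4r)$ and the $O(\tau^2)$ error is at most $r/4$. On $[0,T-d\tau]$, use a piecewise constant control that steers $x$ close to $x'$. This gives controls on $[0,T]$, with fixed successive values and jump times affine in $a$, which steer $x$ to within $r/2$ of $x'+y$.

Add a jump of the control from $v$ at time $0$. At time $T$, add a jump to $v'$ and then one to $e^{A(w)}v'$. Realise the successive jumps by rotations $e^{A_1},\dots,e^{A_k}$, where $A_k=A(w)$ and the other $A_j$ are fixed antisymmetric matrices. Let $W$ solve $\dd W_t=\sqrt{2\eps'}\,\Pi_{W_t}\circ\dd B_t'$, with $W_0=\tilde v$ near $v$. Set
\[
O_t(a)=e^{\chi_k(t,a)A_k}\cdots e^{\chi_1(t,a)A_1},\qquad V_t^a=O_t(a)W_t .
\]
Let $X^a$ solve the first equation of \eqref{eq:sde} with $V^a$ in place of $V$, starting from $\tilde x$ near $x$. Put $Z^a=(X_T^a,V_T^a,I_T)$. The event
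\[
\Omega_0=\Big\{B_T^*\leqslant1,\ \sup_{t\leqslant T}|W_t-\tilde v|\leqslant\delta,\ I=1\text{ on }[\delta,T-\delta],\ I_T=i'\Big\}
\]
has a positive probability that does not depend on $\eps$ or $\tilde v$. By Gronwall's lemma, $|\Phi(a)-a|\leqslant r$ on $\Omega_0$ if $\delta$ and $\eps$ are small and $\tilde z=(\tilde x,\tilde v,i)$ is close to $z$. Once $\delta$ is fixed, the same lemma bounds the Lipschitz constant of $\Phi$ on $\Omega_0$ by a deterministic constant.

Finally, $V^a$ solves the same equation as $W$, driven by the Brownian motion $\int O_t\,\dd B_t'$, with the additional bounded tangent drift $\dot O_tO_t^TV_t^a$. So $(X^a,V^a,I)$ differs from \eqref{eq:sde} only by a bounded tangent drift on $V$. Hence \eqref{eq:G} gives $\PP(Z^a\in A)\leqslant CP_T(\tilde z,A)^{1/2}$, with $C$ independent of $\eps$. Lemma~\ref{lem:cov} and compactness conclude the proof.
\end{proof}

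In the next four statements we fix a critical point $x_*$, with Hessian $H$ and exponent $p$. We lift $Y=X-x_*$ to $\R^d$, write $y=Y_0$, and let $P_t$ act on functions of $(y,\xi)$. Gronwall's lemma gives
\begin{equation}\label{eq:gr}
\sup_{t\leqslant T}|Y_t|\leqslant e^{LT}\big(|y|+\sqrt2\,\sigma B_T^*\big).
\end{equation}

\begin{lem}\label{lem:core}
For all $\rho,T>0$, the kernel $P_T$ covers $D=\{|y|\leqslant\rho\sigma\}\times\Xi$ with a constant independent of $\sigma$.
\end{lem}

\begin{proof}
The process $Y/\sigma$ has noise $\sqrt2\,\dd B$, and its drift is bounded by $2L\rho$ until it leaves $\Ba(0,2\rho)$. Remove the drifts of $Y$ and $V$ up to that time. Brownian motion killed on leaving this ball has a transition density bounded below on the closed ball of radius $\rho$. The transition densities of spherical Brownian motion and of $I$ are also bounded below. So the modified process ends in $A\subset D$ with probability at least $c|A|/|D|$. Now apply \eqref{eq:G}.
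\end{proof}

Let $G_q(y,\xi)=|y|^q$. For $0<\alpha\leqslant\min(1,q)$, call a Borel function $G$ \emph{$(q,\alpha)$-regular} if $G(0,\xi)=0$ and
\[
|G(y,\xi)-G(y',\xi)|\leqslant C(|y|+|y'|)^{q-\alpha}|y-y'|^\alpha\qquad\text{for all }y,y',\xi.
\]
The function $G_q$ has this property.

\begin{lem}\label{lem:lin}
For each $q>0$, uniformly in $t\geqslant0$ and $\xi$,
\begin{equation}\label{eq:mom}
\E_\xi\|M_t\|^q\asymp e^{t\Lambda(q)},\qquad Q_tG_q\asymp e^{t\Lambda(q)}G_q .
\end{equation}
The exponent $p$ is finite. If $p>0$, then $\Lambda<0$ on $(0,p)$ and, with $\alpha=\min(1,p)/2$, there is a $(p,\alpha)$-regular function $F\asymp G_p$ such that $Q_1F=F$.
\end{lem}

\begin{proof}
Define
\[
\overline m(t)=\sup_\xi\E_\xi\|M_t\|^q,\quad m(t)=\int_\Xi\E_\xi\|M_t\|^q\,\dd\xi,\quad \underline m(t)=\inf_{\xi,\,|y|=1}\E_\xi|M_ty|^q .
\]
Since $\|M_t^{\pm1}\|\leqslant e^{Lt}$, a bounded shift of $t$ changes each of these by a bounded factor. In the linearised process, $V$ is a smooth elliptic diffusion on a compact manifold, so $\xi_1$ has a uniformly bounded density. The Markov property at time $1$ gives $\overline m\leqslant Cm$.

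Let $K=\{1\leqslant|y|\leqslant2\}$. By homogeneity, $\int_K|My|^q\dd y\geqslant c\|M\|^q$ for all matrices $M$. On $K\times\Xi$, the function $Q_tG_q$ therefore has integral at least $c\,\overline m(t)$, and it is bounded by $2^q\overline m(t)$. So it exceeds $c'\overline m(t)$ on a subset of measure at least $c'$, with $c'>0$ independent of $t$. Lemma~\ref{lem:bulk} yields $\underline m(t+T)\geqslant c\,\overline m(t)$, and hence $\overline m\leqslant C\underline m$. As $\overline m$ is submultiplicative and $\underline m$ is supermultiplicative, $\underline m(t)\leqslant e^{t\Lambda(q)}\leqslant\overline m(t)$. This proves \eqref{eq:mom}.

For each $\rho>1$, Lemma~\ref{lem:bulk} applied to $\{1\leqslant|y|\leqslant\rho+1\}$ gives an integer $T$ and $c>0$ such that
\begin{equation}\label{eq:grow}
\PP_\xi(|M_Ty|\geqslant\rho|y|)\geqslant c\qquad\text{for all }y,\xi .
\end{equation}
With $\rho=2$ we get $e^{T\Lambda(q)}\geqslant\underline m(T)\geqslant c2^q$, where $c$ and $T$ do not depend on $q$. So $p<\infty$.

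Suppose $p>0$. Since $\Lambda$ is $L$-Lipschitz, $\Lambda(p)=0$. By \eqref{eq:mom}, $F_0=\limsup_{n}Q_nG_p\asymp G_p$, and the reverse Fatou lemma gives $Q_1F_0\geqslant F_0$. Hence $Q_nF_0$ increases to a function $F\asymp G_p$ with $Q_1F=F$. Applying $Q_n$ multiplies the constant of $(p,\alpha)$-regularity by at most $\sup_{n,\xi}\E_\xi\|M_n\|^p<\infty$. So $F_0$ and $F$ are regular.

Finally, let $s\in(0,1)$, $y\ne0$ and $\zeta=F(M_Ty,\xi_T)/F(y,\xi)$. By \eqref{eq:grow} with $\rho$ large, we can choose the integer $T$ so that $\PP(\zeta\geqslant2)\geqslant c$. Also $\E\zeta=1$. The function $u\mapsto1+s(u-1)-u^s$ is nonnegative on $\R_+$ and increasing on $[1,\infty)$. Hence $\E\zeta^s\leqslant\theta:=1-c(1+s-2^s)<1$, that is, $Q_TF^s\leqslant\theta F^s$. Iterating and using $F^s\asymp G_{sp}$ gives $\Lambda(sp)<0$.
\end{proof}

\begin{lem}\label{lem:cmp}
If $G$ is $(q,\alpha)$-regular and $T>0$, then for $|y|\leqslant1$,
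\[
|P_TG-Q_TG|(y,\xi)\leqslant C\big(|y|^{q+\alpha}+\sigma^\alpha|y|^{q-\alpha}+\sigma^q\big).
\]
\end{lem}

\begin{proof}
Along the true process, let $\tilde Y$ solve $\dd\tilde Y_t=-R_{\xi_t}H\tilde Y_t\,\dd t$ with $\tilde Y_0=y$. Since $|\na U(x_*+u)-Hu|\leqslant C|u|^2$, Gronwall's lemma and \eqref{eq:gr} bound each $L^k$ norm of $Y_T-\tilde Y_T$ by $C_k(|y|^2+\sigma)$. Thus
\[
\E|G(Y_T,\xi_T)-G(\tilde Y_T,\xi_T)|\leqslant C(|y|+\sigma)^{q-\alpha}(|y|^2+\sigma)^\alpha .
\]
Next let $\mathcal D$ be the stochastic exponential of $\int u_t\cdot\dd B'_t$, where
\[
u_t=\eta^{-1}(2\eps')^{-1/2}\,\Pi_{V_t}(\na^2U(X_t)-H)V_t,\qquad |u_t|\leqslant C\min(1,|Y_t|).
\]
Under $\mathcal D_T\PP$, the pair $(\tilde Y,\xi)$ is the linearised process, so $Q_TG=\E[\mathcal D_TG(\tilde Y_T,\xi_T)]$. We have $|G(\tilde Y_T,\xi_T)|\leqslant C|y|^q$ and
\[
\E(\mathcal D_T-1)^2=\int_0^T\E[\mathcal D_t^2|u_t|^2]\,\dd t\leqslant C(|y|+\sigma)^2 .
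\]
Removing $\mathcal D_T$ therefore costs at most $C|y|^q(|y|+\sigma)$. Both errors have the stated form, as one sees by treating $|y|\leqslant\sigma$ and $|y|\geqslant\sigma$ separately.
\end{proof}

\begin{prop}\label{prop:exit}
\begin{enumerate}[label=(\alph*)]
\item Let $q\geqslant p$ and $q>0$. For small $r$, the mean exit time of $X$ from $\Ba(x_*,r)$ is at most $C\sigma^{-q}$, uniformly in the initial state.
\item Let $p>0$. There is an integer $T\geqslant1$ such that, for each small $r$, there are $r_0\in(0,r)$ and $\delta,\rho>0$ for which $|y|\leqslant r_0$ implies
\begin{align}
\PP\big(|Y_{nT}|<r\text{ for all integers }0\leqslant n\leqslant\delta\sigma^{-p}\big)&\geqslant15/16,\label{eq:stay}\\
\PP(|Y_t|\leqslant\rho\sigma)&\geqslant7/8\quad\text{if }\rho|\log\sigma|\leqslant t\leqslant\delta\sigma^{-p}.\label{eq:deep}
\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
Lemma~\ref{lem:cmp} and Young's inequality give $|P_TG_q-Q_TG_q|\leqslant G_q/4+C\sigma^q$ for small $|y|$. By \eqref{eq:mom}, for a large integer $T$ and then small $r$, we have on $\{|y|\leqslant r\}$
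\begin{equation}\label{eq:dr}
P_TG_q\geqslant2G_q-C\sigma^q\ \text{ if }\Lambda(q)>0,\qquad P_TG_q\leqslant\tfrac12G_q+C\sigma^q\ \text{ if }\Lambda(q)<0 .
\end{equation}
We use this for finitely many exponents only. When $p>0$, take $F$ and $\alpha$ from Lemma~\ref{lem:lin} and set
\[
\Theta=G_{p+\alpha}-2\sigma^\alpha G_{p-\alpha},\qquad \mathcal E=G_{p+\alpha}+\sigma^\alpha G_{p-\alpha}.
\]
Since $\Lambda(p-\alpha)<0<\Lambda(p+\alpha)$, \eqref{eq:dr} and Lemma~\ref{lem:cmp} give, on $\{|y|\leqslant r\}$,
\begin{equation}\label{eq:cor}
P_T\Theta-\Theta\geqslant\mathcal E-C\sigma^p,\qquad|P_TF-F|\leqslant C_1(\mathcal E+\sigma^p),
\end{equation}
with $C_1$ independent of $r$. Let $\tau=\min\{n:|Y_{nT}|\geqslant r\}$ and $r'=2e^{LT}r$. By \eqref{eq:gr} and Gaussian tails, changing a function $G$ on $\{|y|>r'\}$ by a polynomially bounded amount changes $P_TG$ on $\{|y|\leqslant r\}$ by $O(e^{-c/\sigma^2})$. We call such a change a truncation.

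(a) Let $\Gamma=G_q$ if $q>p$, and $\Gamma=F+2C_1\Theta$ if $q=p$. By \eqref{eq:dr}, or by \eqref{eq:cor} and $F\asymp G_p$, we can choose in turn large constants $\rho_1,\kappa,\rho_2$ such that
\begin{align*}
P_T\Gamma&\geqslant\Gamma+\sigma^q&&\text{if }\rho_1\sigma\leqslant|y|\leqslant r,\\
\Gamma&\leqslant\kappa\sigma^q&&\text{if }|y|\leqslant\rho_1\sigma,\\
\Gamma&\geqslant(\kappa+1)\sigma^q&&\text{if }|y|\geqslant\rho_2\sigma .
\end{align*}
Put $\tilde\Gamma=\max(\Gamma,\kappa\sigma^q)$ and let $|y|\leqslant r$. Where $\Gamma>\kappa\sigma^q$, the first two lines give $P_T\tilde\Gamma\geqslant\tilde\Gamma+\sigma^q$. Elsewhere $|y|<\rho_2\sigma$. Lemma~\ref{lem:core}, with radius $\rho_2+1$, then gives $\PP(|Y_T|\geqslant\rho_2\sigma)\geqslant c$, and so $P_T\tilde\Gamma\geqslant(\kappa+c)\sigma^q$. In both cases $P_T\tilde\Gamma\geqslant\tilde\Gamma+c\sigma^q$. After a truncation this still holds, with $0\leqslant\tilde\Gamma\leqslant C$. Optional stopping gives $\E\tau\leqslant C\sigma^{-q}$, and the exit time is at most $T\tau$.

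(b) Now let $\Gamma=F-C_1\Theta$. By \eqref{eq:cor}, $P_T\Gamma\leqslant\Gamma+C\sigma^p$ on $\{|y|\leqslant r\}$. If $r$ is small, then $\Gamma\geqslant cG_p$ on $\{|y|\leqslant r'\}$, and after a truncation this holds everywhere. Also $\Gamma\leqslant C(G_p+\sigma^p)$. Optional stopping gives
\[
c\,r^p\,\PP(\tau\leqslant n)\leqslant C\big(|y|^p+(n+1)\sigma^p\big),
\]
which proves \eqref{eq:stay} for small $r_0$ and $\delta$.

Let $b_n=\E[|Y_{nT}|^{p-\alpha};\tau\geqslant n]$. By \eqref{eq:dr}, $b_{n+1}\leqslant b_n/2+C\sigma^{p-\alpha}$, so $b_n\leqslant2^{-n}+C\sigma^{p-\alpha}$. Take $n=\lfloor t/T\rfloor$, with $t$ as in \eqref{eq:deep}. If $\rho$ is large, then $2^{-n}\leqslant\sigma^{p-\alpha}$. By \eqref{eq:gr}, $\E[|Y_t|^{p-\alpha};\tau>n]\leqslant C\sigma^{p-\alpha}$, with $C$ independent of $\rho$. Markov's inequality gives $\PP(|Y_t|>\rho\sigma,\,\tau>n)\leqslant1/16$ for large $\rho$. Together with \eqref{eq:stay}, this proves \eqref{eq:deep}.
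\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The exponents are finite by Lemma~\ref{lem:lin}. Below, $K_0$ is the complement of a union of small open balls with disjoint closures, one around each critical point.

\emph{Lower bound in (i).} Let $p_2>0$ and $t=\delta\sigma^{-p_2}$, with $\delta$ small. By \eqref{eq:deep}, the processes started at $x_1^*$ and $x_2^*$ lie at time $t$ in two disjoint balls, each with probability at least $7/8$. So $\Delta(t)\geqslant3/4$.

\emph{Upper bound in (i) when $p_1>0$.} Let $q\in[p_2,p_1]$ with $q>0$. We show that $\tm\leqslant C\sigma^{-q}$. Take $r_0,\delta,\rho$ from Proposition~\ref{prop:exit}(b) at $x_1^*$. Let $\bar\Ba$ be the closure of $\Ba(x_1^*,r_0)$, and use the radius $r_0/2$ at $x_1^*$ in the definition of $K_0$. By Proposition~\ref{prop:exit}(a), $X$ reaches $K_0\cup\bar\Ba$ in mean time at most $C\sigma^{-q}$. By Lemma~\ref{lem:bulk}, it goes from $K_0$ to $\bar\Ba$ in a fixed time with probability at least $c$. So, from any state, it hits $\bar\Ba$ before $t_1=C\sigma^{-q}$ with probability at least $c$.

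Put $t_2=t_1+\rho|\log\sigma|$. On this event, the time left until $t_2$ lies in $[\rho|\log\sigma|,C\sigma^{-p_1}]$. It can be split into a boundedly many equal parts, each in $[\rho|\log\sigma|,\delta\sigma^{-p_1}]$. Since $\rho\sigma\leqslant r_0$, we may apply \eqref{eq:deep} to each part. We obtain
\[
\inf_z\PP_z(|X_{t_2}-x_1^*|\leqslant\rho\sigma)\geqslant c .
\]
Lemmas~\ref{lem:core} and~\ref{lem:doe} now give $\Delta(t_2+2)\leqslant1-c$, and the claim follows by submultiplicativity.

\emph{Upper bound in (i) when $p_1=0$.} Fix $q>0$ and let $D=K_0\times\Xi$. By Lemmas~\ref{lem:bulk} and~\ref{lem:doe}, there are constants $T,\beta>0$ and a probability $\pi$ on $D$ such that $P_T(z,\cdot)\geqslant2\beta\pi$ for $z\in D$.

From any state, $X$ hits $K_0$ before time $C\sigma^{-q}$ with probability at least $1/2$. Its drift is at most $L$ times its distance to the critical points. By Gronwall's lemma backwards in time, at the next multiple of $T$ it lies, with probability at least $1/2$, in a fixed compact set $K_1\supset K_0$ without critical points. Applying Lemma~\ref{lem:bulk} to $K_1$, we see that the chain $(Z_{nT})$ visits $D$ within $C\sigma^{-q}$ steps with probability at least $c$.

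Split this chain as follows. At each visit to $D$, draw the next state from $\pi$ with probability $\beta$, and from $(P_T-\beta\pi)/(1-\beta)$ otherwise. Let $S_0<S_1<\cdots$ be the indices of the states drawn from $\pi$. Then $S_k=S_0+\theta_1+\dots+\theta_k$, where the $\theta_j$ are i.i.d.\ and independent of $S_0$. By the previous paragraph, $\E S_0$ and $\E\theta_1$ are at most $\ell=C\sigma^{-q}$. Moreover $\PP(\theta_1=1)=\beta$ and $\PP(\theta_1=2)\geqslant\beta^2$.

We can therefore sample each $\theta_j$ uniformly from $\{1,2\}$ with probability $2\beta^2$, and from a residual law otherwise. The number $N$ of uniform terms among the first $k$ has law $\mathrm{Bin}(k,2\beta^2)$. The total variation distance between $\mathrm{Bin}(N,1/2)$ and its unit shift is its largest atom, which is at most $(N+1)^{-1/2}$. So a unit shift changes the law of $\theta_1+\dots+\theta_k$ by at most $\E(N+1)^{-1/2}\leqslant C/\sqrt k$, and adding $S_0$ changes it by at most $C\ell/\sqrt k$. After $S_k$, the chain restarts from $\pi$, independently of $S_k$. As $\PP(S_k>n)\leqslant(k+1)\ell/n$, we get
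\[
\Delta(nT)\leqslant C\ell/\sqrt k+2(k+1)\ell/n .
\]
Taking $k$ a large multiple of $\ell^2$, and then $n$ a large multiple of $\ell^3$, gives $\tm\leqslant C\sigma^{-3q}$. Since $q>0$ is arbitrary, (i) is proved.

\emph{Proof of (ii).} Let $q\geqslant p_1$ with $q>0$. Choose $K_0$ so that it meets the target in a set of positive volume. The process reaches $K_0$ in mean time at most $C\sigma^{-q}$. By Lemma~\ref{lem:bulk}, it is in the target a fixed time later with probability at least $c$. Repeating the attempt proves (ii).

\emph{Proof of (iii).} Let $p_1>0$, and let $\mu$ be the stationary law of $X$. By Lemma~\ref{lem:bulk} and stationarity, any two compact sets with nonempty interior and no critical point have comparable masses. Let $w$ be the mass of one of them. Fix $\Ba=\Ba(x_j^*,r)$ with $r$ small.

Let $q\geqslant p_j$ with $q>0$. From $\Ba$, the process hits $\partial\Ba$ before $t=C\sigma^{-q}$ with probability at least $1/2$. With probability at least $1/2$, it then stays for a fixed short time $s$ in a fixed closed annulus $K$ around $\partial\Ba$. Computing the mean time spent in $K$ during $[0,t+s]$ at stationarity gives $(t+s)\mu(K)\geqslant s\mu(\Ba)/4$. Hence
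\begin{equation}\label{eq:up}
\mu(\Ba)\leqslant C\sigma^{-q}w .
\end{equation}

Now let $p_j>0$, and let $K$ be a closed ball without critical points and disjoint from $\Ba$. Let $T'$ be a large fixed multiple of the integer $T$ in \eqref{eq:stay}. For the stationary process indexed by $\R$, the events
\[
\{X_{-nT'}\in K,\ X_{-lT'}\in\Ba\text{ for }0\leqslant l<n\},\qquad1\leqslant n\leqslant c\sigma^{-p_j},
\]
are disjoint and contained in $\{X_0\in\Ba\}$. By Lemma~\ref{lem:bulk} and \eqref{eq:stay}, each has probability at least $cw$. With \eqref{eq:up}, this gives $\mu(\Ba)\asymp\sigma^{-p_j}w$.

Taking $j=1$ yields $w\leqslant C\sigma^{p_1}$. Summing \eqref{eq:up} over all critical points with $q=p_1$, and adding $\mu(K_0)\leqslant Cw$, yields $1\leqslant C\sigma^{-p_1}w$. So $w\asymp\sigma^{p_1}$, which proves (iii).
\end{proof}

\section{Examples}\label{s:ex}

\subsection{A chain of three angles}\label{s:chain}

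Let $U(x)=\cos x_1+\cos(x_1+x_2)+\cos(x_2+x_3)$. Its frequencies $k_1=e_1$, $k_2=e_1+e_2$ and $k_3=e_2+e_3$ span $\R^3$, and $k_1\cdot k_2=k_2\cdot k_3=1$. Theorem~\ref{thm:erg} therefore gives exponential ergodicity for $\eps'=0$.

Every convex combination of Hessians has the form $H=\sum_ja_jk_jk_j^T$, and $He_2=(a_2,a_2+a_3,a_3)$. So $e_2$ is an eigenvector only if $a_2=a_3=0$, and its eigenvalue is then multiple. The second hypothesis of \cite[Proposition 4]{JM} fails for this potential.

\subsection{Saddle points of the noisy GAD}

For any $\mathcal C^3$ Morse potential, the noisy GAD has $p_2>0$ as soon as $\eta\eps'>0$ is small enough. Theorem~\ref{thm:mix} then gives its mixing time up to constants.

To see this, let $x_*$ have index one, and let $\omega(v)$ be the largest eigenvalue of the symmetric part of $-(\Id-2vv^T)H$. Then $\|M_T\|\leqslant\exp\int_0^T\omega(V_t)\dd t$, and $\omega$ is negative at the lowest eigenvector of $H$. In the linearised process, $V$ is uniformly ergodic, with stationary density proportional to $\exp(-v^THv/(2\eta\eps'))$. For small $\eta\eps'$, this law concentrates near that eigenvector, so $\omega$ has negative mean. For large $T$ we get $\sup_v\E_v\int_0^T\omega(V_t)\dd t\leqslant-1$. Hence $\sup_v\E_v\|M_T\|^q\leqslant1-q+Cq^2<1$ for small $q>0$, and $p(x_*)>0$. By the Morse inequalities, $U$ has at least $d\geqslant2$ critical points of index one.

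\subsection{A model with two metastable strips}

The last example shows that the noise on $V$ cannot be removed from Theorem~\ref{thm:mix}. Let $U_0(x)=-\sum_{j<d}\cos x_j-\cos2x_d$.

\begin{prop}\label{prop:slow}
Let $U$ be close enough to $U_0$ in $\mathcal C^2$. For the ISP, and for the GSP and the noisy GAD with $\eps'=0$, we have $\tm\geqslant e^{1/(30\eps)}$ for all $\eta,\nu>0$ and all small $\eps$.
\end{prop}

\begin{rem}
This applies to $U_0+b\cos(x_1+\dots+x_d)$ for small $b\neq0$, which is Morse and not separable. For this potential, the GSP is ergodic but exponentially slow when $\eps'=0$, and it mixes in polynomial time for every fixed $\eps'>0$.
\end{rem}

\begin{proof}
Suppose that the gradient and the Hessian of $U-U_0$ are bounded by a small $\gamma>0$. Let $u=x_d$ or $u=x_d-\pi$, and consider the strip $|u|\leqslant\pi/6$. There $\na^2U_0$ is diagonal, its last entry is at least $2$, and its other entries are at most $1$. The lowest eigenvalue of $\na^2U$ is at most $1+\gamma$. So the last coordinate of the eigenvector equation shows that a corresponding unit eigenvector satisfies $|v_d|\leqslant\gamma/(1-\gamma)\leqslant2\gamma$. Also, for every unit vector $v$,
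\[
v_d\,(\Pi_v\na^2U(x)v)_d\geqslant v_d^2(1-v_d^2)-\gamma|v_d|,
\]
which is positive when $|v_d|=2\gamma$. So if $\eps'=0$ and $V_0=e_1$, then $|V_t\cdot e_d|\leqslant2\gamma$ while $X$ stays in the strip.

For all three processes, the drift of $u$ in the strip is therefore $g=-2\sin2u+O(\gamma)$. For small $\gamma$, this gives $ug\leqslant-|u|/2$ when $\pi/12\leqslant|u|\leqslant\pi/6$. By It\^o's formula, $f=\exp(u^2/(4\eps))$ has drift
\[
f\cdot\Big(\frac{ug}{2\eps}+\frac{u^2}{4\eps}+\frac12\Big).
\]
For small $\eps$, this is negative when $\pi/12\leqslant|u|\leqslant\pi/6$. When $|u|\leqslant\pi/12$, it is at most $C\eps^{-1}e^{\kappa/\eps}$, with $\kappa=\pi^2/576$. On the boundary of the strip, $f=e^{4\kappa/\eps}$. Starting from $u=0$, the probability of leaving the strip before time $t$ is thus at most $(1+Ct/\eps)e^{-3\kappa/\eps}$. This tends to $0$ for $t=e^{1/(30\eps)}$, since $3\kappa>1/30$. The two strips are disjoint, so $\Delta(t)\to1$.
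\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} A. Agrachev and A. Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7, 2005.
\bibitem{Ar} L. Arnold. A formula connecting sample and moment stability of linear stochastic systems. \emph{SIAM J. Appl. Math.} 44, 1984.
\bibitem{BS} P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 1988.
\bibitem{BeS} M. Bena\"im and E. Strickler. Random switching between vector fields having a common zero. \emph{Ann. Appl. Probab.} 29, 2019.
\bibitem{Da} A. M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{Int. Math. Res. Not.}, 2007. arXiv:0709.4147.
\bibitem{EZ} W. E and X. Zhou. The gentlest ascent dynamics. \emph{Nonlinearity} 24, 2011.
\bibitem{FK} M. Freidlin and L. Koralov. Metastability in parabolic equations and diffusion processes with a small parameter. arXiv:2403.12333.
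\bibitem{JM} L. Journel and P. Monmarch\'e. Switched diffusion processes for non-convex optimization and saddle points search. arXiv:2303.13160.
\bibitem{JS} V. Jurdjevic and H. Sussmann. Control systems on Lie groups. \emph{J. Differential Equations} 12, 1972.
\bibitem{KL} L. Koralov and C. Liu. Limiting behavior of randomly perturbed diffusions with invariant repelling surfaces. arXiv:2602.07157.
\bibitem{LP} T. Leli\`evre and P. Parpas. Using Witten Laplacians to locate index-1 saddle points. arXiv:2212.10135.
\bibitem{LO} A. Levitt and C. Ortner. Convergence and cycling in walker-type saddle search algorithms. \emph{SIAM J. Numer. Anal.} 55, 2017.
\bibitem{Li} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.
\bibitem{Nu} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem{SZD} B. Shi, L. Zhang and Q. Du. A stochastic algorithm for searching saddle points with convergence guarantee. arXiv:2510.14144.
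\bibitem{Sh} A. Shirikyan. Controllability implies mixing I. Convergence in the total variation metric. \emph{Russian Math. Surveys} 72, 2017.
\end{thebibliography}

\end{document}
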